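# Timed Soft Concurrent Constraint Programs on Finite Domains: Cut-offs for Maximal Parallelism, Universality for Interleaving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bistarelli, Gabbrielli, Meo and Santini defined two timed soft concurrent constraint languages: *tsccp*, with maximal parallelism, and *tsccp-i*, with interleaving. We compare them over any non-trivial c-semiring and any finite domain with at least two values. Whether $n$ parallel copies of a *tsccp* agent can succeed is independent of $n$ beyond a cut-off. In *tsccp-i*, every recursively enumerable set of positive integers arises as the set of successful $n$, because time-outs on one processor implement rendez-vous between agents that share no variable. For translations that preserve parallel composition, *tsccp-i* is strictly more expressive, provided that programs take their preference values from a countable set. If choice must also be preserved, the languages are incomparable. Finally, when procedure calls pass only a fixed tuple of global variables and programs use a fixed finite set of preference values, success is decidable in elementary time for *tsccp* and is Ackermann-complete for *tsccp-i*.

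## 1 Introduction

Agents that negotiate over a resource must deal with deadlines, with preferences, and with the presence of other agents. In an auction, for instance, the bidders may be copies of one program, and their number is unknown when the protocol is written. What such a population can achieve depends on how it is scheduled.

Concurrent constraint programming (*ccp*) has been extended with discrete time (de Boer et al. 2000) and with soft constraints (Bistarelli et al. 2006). Bistarelli et al. (2014) combined the two extensions in two ways. In *tsccp* all enabled agents act at each tick. In *tsccp-i* one agent acts at each tick, while the time-outs of the others keep running. They recall that maximal parallelism is more expressive than the interleaving of untimed *ccp*, and they place *tsccp-i* on the weaker side. They do not prove a comparison between their two languages.

In this paper we give that comparison, and it largely reverses the suggested order. As in their definition, variables range over a finite domain, which we take to have at least two values.

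1. **Maximal parallelism has cut-offs.** Over every c-semiring, the success of a population of *tsccp* agents depends on the multiplicities only up to a constant (Theorem 1). This covers unrestricted recursion, hiding and unbounded costs.
2. **Time-outs implement rendez-vous.** Synchronous communication translates into *tsccp-i* by a map that preserves parallel composition, choice and hiding (Theorem 2).
3. **Interleaving is universal.** Populations of *tsccp-i* agents define exactly the recursively enumerable sets. For any countable set of preference values, *tsccp* embeds into *tsccp-i* by a map preserving parallel composition and observables. No such embedding exists in the other direction (Theorems 3 and 4).
4. **The gap also appears in complexity.** For programs whose calls pass only a fixed tuple of global variables, with a fixed finite set of preference values, success is elementary in *tsccp* and Ackermann-complete in *tsccp-i* (Theorem 5).

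Section 2 fixes the background. Section 3 gives a finite abstraction of the store, from which Section 4 derives the cut-off theorem. Section 5 implements rendez-vous, Section 6 proves universality and compares the languages, and Section 7 treats complexity. Section 8 discusses related work and Section 9 concludes.

## 2 Background

### 2.1 Soft Constraints

**Semirings.** A *c-semiring* (Bistarelli et al. 1997) is a commutative semiring in which $+$ is idempotent and $a+\mathbf 1=\mathbf 1$. It is ordered by $a\le b$ iff $a+b=b$. The sum is the least upper bound, both operations are monotone, and $a\times b\le a$. We assume $\mathbf 0\ne\mathbf 1$.

**Constraints.** There are countably many variables, ranging over a finite domain $D\supseteq\{0,1\}$. A *constraint* maps assignments to semiring values and depends on finitely many variables. The product $\otimes$ and the order $\sqsubseteq$ are pointwise, and $\sigma$ *entails* $c$ if $\sigma\sqsubseteq c$. The projection $\sigma{\Downarrow_X}$ sums over the variables outside $X$.

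We write $\bar a$ for the constant constraint with value $a$. A constraint is *crisp* if its values are $\mathbf 0$ and $\mathbf 1$. The crisp constraints $d_{xy}$ and $[z]$ express $x=y$ and $z=1$. The constraint $[z]\Rightarrow c$ equals $c$ where $z=1$, and $\mathbf 1$ elsewhere.

**Thresholds.** A threshold $\theta$ is a value $a$ or a constraint $\phi$. A store $\sigma$ *passes* $a$ if $\sigma{\Downarrow_\emptyset}\not<a$, and passes $\phi$ if $\sigma\not\sqsubset\phi$. An omitted threshold is $\bar{\mathbf 0}$, which every store passes.

### 2.2 The Languages *tsccp* and *tsccp-i*

We summarize rules R1–R17 and Q1–Q19 of Bistarelli et al. (2014). Both languages contain the agents

$$\mathbf{success}\ \mid\ \mathbf{tell}(c)\to_\theta A\ \mid\ \textstyle\sum_i\mathbf{ask}(c_i)\to_{\theta_i}A_i\ \mid\ A\parallel B\ \mid\ \exists x\,A\ \mid\ p(y).$$

We omit a trailing $\to\mathbf{success}$. Each agent carries finitely many declarations $p(x)::A$, with $Fv(A)\subseteq x$.

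After flattening $\parallel$ and giving fresh names to hidden variables, a configuration is a multiset of *threads* together with a store $\sigma$. Threads are executed as follows.

- A tell is enabled if $\sigma\otimes c$ passes $\theta$. It adds $c$ to the store.
- A choice may take any branch such that $\sigma$ entails $c_i$ and passes $\theta_i$.
- A call $p(y)$ becomes $A$ if $y=x$, and $\exists x(\mathbf{tell}(d_{xy})\parallel A)$ otherwise.

**Maximal parallelism.** In *tsccp*, each step executes all enabled threads against the same store. The additional agent $\mathbf{now}_\theta\ c\ \mathbf{then}\ A\ \mathbf{else}\ B$ is enabled if $\sigma$ passes $\theta$. It selects $A$ if $\sigma\sqsubseteq c$ and $B$ otherwise. The selected agent moves in the same step if it can.

**Interleaving.** In *tsccp-i*, each step executes exactly one thread. The additional agent is $\mathbf{askp}_t(c)?_\theta\,A:B$.

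- Executed with $t>0$, it becomes $B$ if $\sigma$ fails $\theta$. Otherwise it becomes $A$ if $\sigma\sqsubseteq c$, and decrements $t$ if not.
- Executed with $t=0$, it becomes $B$.
- If $t>0$ and another thread is executed, $t$ is decremented.

**Observables.** A computation starts from $\bar{\mathbf 1}$. It is *successful* if it ends with only $\mathbf{success}$ threads. The set $\mathcal O(A)$ consists of the final stores of successful computations, projected on $Fv(A)$. We say that $A$ *succeeds* if $\mathcal O(A)\neq\emptyset$. The procedure $\mathit{stop}::\mathit{stop}$ never occurs as a thread in a successful computation.

The *constants* of a program are $\mathbf 0$, $\mathbf 1$ and the values occurring in its constraints and thresholds. They are finitely many, since $D$ is finite.

### 2.3 Embeddings and Spectra

**Definition 1 (Embedding).** An *embedding* is a map $\mathcal E$ between languages such that $\mathcal E(A\parallel B)=\mathcal E(A)\parallel\mathcal E(B)$ and $\mathcal O(\mathcal E(A))=\mathcal O(A)$.

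**Definition 2 (Spectrum).** Let $A^n$ denote $n$ parallel copies of $A$. The *spectrum* of $A_1,\dots,A_d$ is the set of $n\in\mathbb N^d\setminus\{0\}$ for which $A_1^{n_1}\parallel\dots\parallel A_d^{n_d}$ succeeds. A set of vectors has *cut-off* $L$ if membership depends only on the numbers $\min(n_i,L)$.

## 3 A Finite Abstraction of the Store

Finitely many constants can generate an infinite semiring. We show that a program can nevertheless observe only a finite amount of information about its environment. This section applies to both languages.

The moves of a thread are determined by *tests* of the forms $\sigma\sqsubseteq c$, $\sigma\sqsubset\phi$ and $\sigma{\Downarrow_\emptyset}<a$. For a tell, $\sigma$ includes the constraint to be added.

Let $a_1,\dots,a_k$ be distinct values that include the constants. For $v\in\mathbb N^k$ and finite non-empty $X\subseteq\mathbb N^k$, put

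$$a^v=\prod_i a_i^{v_i},\qquad \mathrm{val}(X)=\sum_{v\in X}a^v .$$

Note that $v\le w$ implies $a^w\le a^v$. We write $v^K$ and $X^K$ for the result of truncating all coordinates at $K$, and ${\uparrow}X$, ${\downarrow}X$ for upward and downward closures.

We use two facts about upward closed subsets of $\mathbb N^k$. By Dickson's lemma each has finitely many minimal elements, so they admit no infinite strictly increasing chain. By Maclagan (2001, Theorem 1.2), they admit no infinite antichain under inclusion.

**Lemma 1 (Truncation).** There is $K\ge1$ such that, for all $X$ and $j$, the truth values of $\mathrm{val}(X)\le a_j$ and of $a_j\le\mathrm{val}(X)$ do not change when $X$ is replaced by $X^K$.

*Proof.* The first inequality says that $X$ is contained in the upward closed set $\{v: a^v\le a_j\}$.

For the second, consider the family $\{{\uparrow}Y : a_j\not\le\mathrm{val}(Y)\}$. Each member lies in a maximal member. The maximal members form an antichain, so they are finitely many. Since $X\subseteq{\uparrow}Y$ implies $\mathrm{val}(X)\le\mathrm{val}(Y)$, we have $a_j\not\le\mathrm{val}(X)$ iff $X$ is contained in a maximal member.

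Thus all the conditions are decided by inclusions of $X$ in finitely many upward closed sets $J$. Let $K$ bound the coordinates of their minimal elements. Then $v\in J$ iff $v^K\in J$. ∎

A *table* for $a_1,\dots,a_k$ consists of $K$ and these truth values for the non-empty subsets of $T=\{0,\dots,K\}^k$. It is a finite object.

Given a multiset of told constraints and an assignment $\eta$, let $v(\eta)$ count how many of them take each value $a_j$ at $\eta$. Their product has value $a^{v(\eta)}$ at $\eta$. Every test is therefore a Boolean combination of comparisons covered by Lemma 1.

**Corollary 1.** Given a program and a table covering its constants, all tests are decidable and the successful computations can be enumerated.

Now suppose that the threads and told constraints are divided into *components*, and that different components share only variables in a fixed finite set $G$. The other variables of a component are *local* to it.

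**Definition 3 (Profiles).** For non-empty $X,Y\subseteq T$, put $X\preceq Y$ if ${\uparrow}X\subseteq{\uparrow}Y$ and ${\downarrow}Y\subseteq{\downarrow}X$. Let $R$ be the partial order obtained by identifying equivalent sets, with the product $X\cdot Y=(X+Y)^K$. Let $\mathcal P$ be the set of functions $D^G\to R$, with pointwise order and product. The *profile* of a component is

$$\gamma\mapsto\{v(\gamma,\lambda)^K:\lambda\text{ assigns its local variables}\},$$

where $v$ counts the constraints told by that component.

The product is monotone for $\preceq$, so it is well defined on $R$. Hence $\mathcal P$ is a finite commutative ordered monoid. Its unit, given by $\{0\}$, is its greatest element. We put

$$\rho=|\mathcal P|,\qquad N=\rho(\rho+1).$$

**Lemma 2 (Locality).**

1. The profile of a component can only decrease during a computation.
2. The outcome of a test made by a component is determined by the constraints it has told and the product of the profiles of the other components.

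*Proof.* (1) After new variables or constraints are added, each new vector dominates an old one, by restricting the assignment. Each old vector is dominated by a new one, by extending the assignment.

(2) Let $u(\gamma,\lambda)$ be the vector of the testing component, including the constraint about to be told, if any. Let $Y(\gamma)$ be the set of truncated vectors contributed jointly by the others. Their local variables are disjoint, so $Y$ represents the product of their profiles.

By Lemma 1, $\sigma\sqsubseteq c$ iff $a^{u(\gamma,\lambda)+y}\le c(\gamma,\lambda)$ for all $\gamma$, $\lambda$ and $y\in Y(\gamma)$. This depends on $Y$ only through the sets ${\uparrow}Y(\gamma)$. Likewise $\phi\sqsubseteq\sigma$ depends only on the sets ${\downarrow}Y(\gamma)$. Together these decide $\sigma\sqsubset\phi$.

Finally, $\sigma{\Downarrow_\emptyset}$ compares with each constant as

$$\mathrm{val}\{u(\gamma,\lambda)+y:\ \gamma,\ \lambda,\ y\in Y(\gamma)\}$$

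does. This value depends on $Y$ only through the sets ${\uparrow}Y(\gamma)$. ∎

A set $C$ of components *covers* a component of profile $x$ if at least $\rho+1$ members of $C$ have profile $\preceq x$. We use the following *marking rule*: initially and after each step, as long as some unmarked component is not covered by the marked ones, mark one such component.

**Lemma 3 (Witnesses).**

1. Suppose that $C$ covers every component outside $C$. Then, for every component $i$, the product of the profiles of all components other than $i$ equals the product over $C\setminus\{i\}$.
2. The marking rule marks at most $N$ components in a computation, even if new components are created along the way.

*Proof.* (1) Let $x$ be the profile of a component outside $C$. There are $\rho$ members of $C\setminus\{i\}$ with profiles $y_1,\dots,y_\rho\preceq x$. The $\rho+1$ partial products $p_l=y_1\cdots y_l$, for $0\le l\le\rho$, form a non-increasing sequence in $\mathcal P$. So $p_{l-1}=p_l$ for some $l$, and

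$$p_{l-1}=p_{l-1}y_l\preceq p_{l-1}x\preceq p_{l-1}.$$

Hence multiplying the product over $C\setminus\{i\}$ by $x$ does not change it. This holds for every component outside $C$.

(2) A component marked with profile $x$ keeps a profile $\preceq x$. So each $x\in\mathcal P$ causes at most $\rho+1$ markings. ∎

## 4 A Cut-off Theorem for *tsccp* Agents

**Theorem 1 (Cut-off).** Over any c-semiring and finite domain, the spectrum of any *tsccp* agents $A_1,\dots,A_d$ has a cut-off. If some value satisfies $\mathbf 1>a>a^2>\cdots$, then every subset of $\mathbb N^d\setminus\{0\}$ with a cut-off is such a spectrum.

*Proof.* Let $G$ consist of the free variables of $A_1,\dots,A_d$. Take as a component each initial copy of an agent, together with its descendants. Then $N$ does not depend on the number of copies.

Let $n$ be in the spectrum, with $n_i>N$, and fix a successful computation. Let $C$ be the set of components that are eventually marked. At every instant $C$ covers all components outside it. By Lemma 3(2), some copy $j$ of $A_i$ is outside $C$.

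Modify the system either by deleting $j$, or by adding a copy with fresh local variables that repeats the moves of $j$ at the same instants. We claim that all other components can repeat their old moves.

Suppose they have done so up to some instant. Their profiles are then unchanged, and the new copy has the profile of $j$. So $C$ still covers all components outside it. By Lemmas 2(2) and 3(1), every test has its old outcome, and the new copy obtains the outcomes of $j$. Thus the same threads are enabled or suspended, and the same moves are available. This proves the claim by induction. In the case of deletion, we omit the instants at which only $j$ moved.

So both adding and removing a copy of $A_i$ preserve success when $n_i>N$. Hence $N+1$ is a cut-off.

For the converse, take a set with cut-off $L$ and let $A_i=\mathbf{tell}([x_i]\Rightarrow\bar a)\to B$. After one step, the store entails $[x_l]\Rightarrow\overline{a^q}$ iff $n_l\ge q$. Let $B$ determine all the numbers $\min(n_l,L)$ by nested $\mathbf{now}$ tests, and become $\mathbf{success}$ or $\mathit{stop}$ accordingly. ∎

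The hypothesis of the converse holds for the weighted and the probabilistic semirings. By the first part, no *tsccp* auctioneer and bidder succeed exactly when the number of bidders is even. This is so although a weighted store can record that number.

## 5 Programming Idioms for Rendez-vous in *tsccp-i*

Time passes in *tsccp-i* only when some thread is executed. An agent that insists on a pause of an exact length therefore needs other agents to fill it. We use this to implement the following auxiliary language.

**Definition 4 (*rccp*).** Fix channels $1,\dots,r$. The language *rccp* has the agents common to *tsccp* and *tsccp-i*, without thresholds, together with $j!\to A$, $j?\to A$ and $\mathbf{void}$. Its steps are interleaved and untimed.

- A choice behaves as before.
- A tell is enabled if $\sigma\otimes c\ne\bar{\mathbf 0}$.
- A call $p(y)$ takes a fresh copy of the formal parameters $x$, adds $d_{xy}$ and starts the body.
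- Two threads $j!\to A$ and $j?\to B$ may jointly become $A$ and $B$.

A computation is successful if only $\mathbf{success}$ and $\mathbf{void}$ threads remain. Its result is $\bar{\mathbf 0}$ if there is a $\mathbf{void}$ thread, and the projected store otherwise. The set of results is $\mathcal O(A)$.

The store of *rccp* is never $\bar{\mathbf 0}$, and $\mathbf{void}$ serves only to report that result. We write $A\oplus B$ for $(\mathbf{ask}(\bar{\mathbf 1})\to A)+(\mathbf{ask}(\bar{\mathbf 1})\to B)$, and similarly for more branches.

### 5.1 The Translation

We define three *tsccp-i* idioms, in which the hidden variables are fresh:

$$\begin{aligned}
\mathit{Next}(A)&=\exists u\ \mathbf{askp}_1(\bar{\mathbf 1})?_{[u]}\,A:\mathit{stop},\\
\mathit{Check}_t(z,A)&=\mathbf{askp}_t(\bar{\mathbf 1})?\,\big(\mathbf{askp}_1([z])?\,A:\mathit{stop}\big):\mathit{stop},\\
\mathit{Gap}_g(A)&=\exists z\,\big((\mathbf{askp}_g(\bar{\mathbf 1})?\,\mathit{stop}:\mathbf{tell}([z]))\parallel \mathit{Check}_{g+3}(z,A)\big).
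\end{aligned}$$

Put $m=2r+4$, $M=2m$, $g_j=m+2j-2$ and $h_j=g_j+1$. The $2r$ numbers $g_j,h_j$ are distinct and lie in $[m,2m)$.

**Definition 5 (Translation).** The map $[\![\cdot]\!]$ fixes $\mathbf{success}$ and commutes with $\parallel$, $+$ and $\exists$. Moreover,

$$\begin{aligned}
[\![\mathbf{tell}(c)\to A]\!]&=\mathbf{tell}(c)\to\mathit{Next}^M([\![A]\!]),\\
[\![\mathbf{ask}(c)\to A]\!]&=\mathbf{ask}(c)\to\mathit{Next}^M([\![A]\!]),\\
[\![j!\to A]\!]&=\mathbf{ask}(\bar{\mathbf 1})\to\mathit{Next}^M(\mathit{Gap}_{g_j}(\mathit{Next}^{h_j-4}([\![A]\!]))),\\
[\![j?\to A]\!]&=\mathbf{ask}(\bar{\mathbf 1})\to\mathit{Next}^{g_j-1}(\mathit{Gap}_{h_j}(\mathit{Next}^{M}([\![A]\!]))),\\
[\![\mathbf{void}]\!]&=\mathbf{tell}(\bar{\mathbf 0}).
\end{aligned}$$

For a parameterless declaration $p::A$, calls are unchanged and the declaration becomes $p::\mathit{Next}^M([\![A]\!])$. Any other declaration $p(x)::A$ gets an extra parameter:

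$$[\![p(y)]\!]=\exists o\,\big(\mathbf{tell}([o])\to\mathit{Next}^M(p(y,o))\big),\qquad p(x,o')::\mathit{Check}_2(o',\mathit{Next}^M([\![A]\!])).$$

The extra parameter forces the diagonal constraint of the call to be told immediately.

**Example 1 (An execution timeline).** For $r=1$ we have $g_1=6$, $h_1=7$ and $M=12$. A sender and a receiver run as follows.

| Steps | 1–13 | 14–19 | 20–26 | 27–42 |
|---|---|---|---|---|
| Sender | runs | pauses | runs | |
| Receiver | | runs | pauses | runs |

### 5.2 Correctness

Number the steps of a computation $1,2,\dots$. An agent is *released at* $s$ if step $s$ makes it active.

**Lemma 4 (Rigidity).** In a successful computation of a translated agent:

1. If $\mathit{Next}(B)$ is released at $s$, it is executed at $s+1$, in a store different from $\bar{\mathbf 0}$, and releases $B$.
2. If $\mathit{Gap}_g(B)$ is released at $s$, it takes exactly the steps $s+g+1,\dots,s+g+4$, the last of which releases $B$.
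3. If $p(y,o)$ is executed at $s$, its diagonal is told at $s+1$ and its $\mathit{Check}$ takes steps $s+2$ and $s+3$.

*Proof.* (1) Unless the thread is executed at $s+1$, its counter reaches $0$ and it can only become $\mathit{stop}$. Since the store does not depend on $u$, it fails the threshold $[u]$ exactly when it is $\bar{\mathbf 0}$.

Next, consider $\mathit{Check}_t(z,B)$ released at $s$. To avoid $\mathit{stop}$, it must take two steps $q$ and $q+1$ with $q\le s+t$, and at the second the store must entail $[z]$. In the translation $B$ always begins with $\mathit{Next}$, so by (1) that store is not $\bar{\mathbf 0}$. Hence a constraint involving $z$ was told before step $q$.

(2) The first thread of $\mathit{Gap}_g$ becomes $\mathit{stop}$ if it is executed during $s+1,\dots,s+g$. So it is executed at $s+g+1$ or later, and its tell at $s+g+2$ or later. This is the only tell involving $z$, and it precedes $q\le s+g+3$. All these bounds must therefore be equalities.

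(3) The diagonal is the only tell involving $o'$. It follows step $s$ and precedes $q\le s+2$. ∎

We group the steps into *tiles*. A tile starts with the first step of a translated prefix, choice or call, or with the execution of a call $p(y,o)$. It includes the steps of the idioms that follow, and any diagonal tell, up to the release of the continuation. Thus a call with parameters has two tiles: a preparatory one that tells $[o]$, and one that executes $p(y,o)$.

By Lemma 4, each tile consists of one or two *blocks* of consecutive steps, with the following lengths.

| Tile | First block | Hole | Second block |
|---|---|---|---|
| Send on $j$ | $M+1$ | $g_j$ | $h_j$ |
| Receive on $j$ | $g_j$ | $h_j$ | $M+4$ |
| Any other | $M+1$ or $M+4$ | none | none |

The only steps outside tiles are those of $[\![\mathbf{void}]\!]$. Every tile ends with a $\mathit{Next}$ step, so by Lemma 4(1) these steps come after all tiles. The tiles therefore partition an initial segment of the computation.

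**Lemma 5 (Pairing).** The send and receive tiles of a successful computation form pairs on the same channel. Each pair occupies an interval of steps.

*Proof.* A hole is bordered on both sides by its own tile, so it is a union of whole blocks of other tiles. Every block has length at least $m$, and every hole has length less than $2m$. So each hole is filled by exactly one block, of the same length.

The only blocks of length $g_j$ are first blocks of receive tiles on $j$. If one fills the hole of a send tile, the next $h_j$ steps are both the hole of the receiver and the second block of the sender.

The only blocks of length $h_j$ are second blocks of send tiles on $j$. If one fills the hole of a receive tile, the preceding $g_j$ steps are both the hole of the sender and the first block of the receiver. In both cases the two tiles fill each other's holes. ∎

**Theorem 2 (Rendez-vous).** For every *rccp* agent $A$, we have $\mathcal O([\![A]\!])=\mathcal O(A)$.

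*Proof.* By Lemma 5, a successful computation of $[\![A]\!]$ is a sequence of segments, each a one-block tile or a pair, followed by the $\mathbf{void}$ steps.

Between segments no tile is in progress. By induction, the threads are then the translations of the threads of an *rccp* configuration, except that some calls have completed their preparatory tile. The store is $\sigma\otimes\kappa$, where $\sigma$ is the *rccp* store and $\kappa$ is a satisfiable crisp constraint on auxiliary variables only. Such a $\kappa$ affects neither the entailment of *rccp* constraints, nor equality with $\bar{\mathbf 0}$, nor the final projection.

A preparatory tile leaves the *rccp* configuration unchanged. A pair performs a rendez-vous. Every other tile performs the corresponding tell, choice or call, and the side condition of a tell holds by Lemma 4(1). So we obtain a successful computation of $A$ with the same result.

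Conversely, simulate each *rccp* step by its tiles, scheduling a rendez-vous as in Example 1, and execute the $\mathbf{void}$ steps last. No time-out is running between segments. Within a segment, the schedule of Lemma 4 avoids $\mathit{stop}$. ∎

**Example 2 (Parity).** Let $\mathit{Even}=[\![(1!\to\mathbf{success})\oplus(1?\to\mathbf{success})]\!]$. This agent has no free variable, and $\mathit{Even}^n$ succeeds iff $n$ is even.

The construction depends on the processor never being idle.

**Proposition 1.** If *tsccp-i* is extended with idle steps, which only decrement the running time-outs, then every spectrum has a cut-off.

*Proof.* The deletion argument of Theorem 1 applies, with the steps of the deleted component replaced by idle steps. So the complement of the spectrum is closed under increasing any coordinate $n_i\ge N$. Partition the vectors into finitely many classes according to the numbers $\min(n_i,N)$. Within each class the complement is upward closed, so it has finitely many minimal elements. Any number exceeding $N$ and all their coordinates is a cut-off. ∎

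## 6 Universality of *tsccp-i*

### 6.1 Defining Arbitrary Populations

We first show that rendez-vous can drive any effective protocol.

**Lemma 6 (Generators).** Let $L$ be a recursively enumerable language over three channels $\#,\alpha,\beta$. There is an *rccp* agent $\mathit{Gen}_L$, crisp and without free variables, that can terminate exactly after sending a word of $L$. This holds in any environment that does not use its auxiliary channels.

*Proof.* Take a nondeterministic counter machine whose halting runs output exactly the words of $L$, and which starts and halts with zero counters (Minsky 1967). Represent its control states by parameterless procedures, with $\oplus$ for branching. Output letters and counter operations are sent on channels. Each counter has its own channels $\mathit{inc}$, $\mathit{dec}$, $\mathit{zero}$, and starts as $\mathit{Zero}$:

$$\begin{aligned}
\mathit{Zero}&::\ \mathbf{success}\oplus(\mathit{zero}?\to\mathit{Zero})\oplus\big(\mathit{inc}?\to\exists z(\mathit{Pos}(z)\parallel\mathbf{ask}([z])\to\mathit{Zero})\big),\\
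\mathit{Pos}(x)&::\ (\mathit{dec}?\to\mathbf{tell}([x]))\oplus\big(\mathit{inc}?\to\exists z(\mathit{Pos}(z)\parallel\mathbf{ask}([z])\to\mathit{Pos}(x))\big).
\end{aligned}$$

The store is never $\bar{\mathbf 0}$, so $[z]$ is entailed only after it has been told for an alias of $z$. Up to pending internal steps, a counter of value $v$ consists of a stack of $v$ suspended asks and one active call. That call is $\mathit{Zero}$ iff $v=0$. An increment pushes an ask, and a decrement wakes the top one.

Hence the sequences that a counter can serve and then terminate are exactly the legal sequences that end at zero. ∎

Fix, for each $e\in\mathbb N$, an arbitrary finite list of constraints $b^e_1,\dots,b^e_{l_e}$. A *monomial* is a finite list of positive indices, and an *expression* is a finite list of monomials. An expression $f$ with indices at most $l_e$ denotes a constraint $f(b^e)$: the pointwise sum, over its monomials, of the products of the indexed constraints.

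**Theorem 3 (Universality).** Let $W$ be a recursively enumerable set of lists $((e_1,f_1),\dots,(e_n,f_n))$. Let $W_0$ be a recursively enumerable set of lists $(e_1,\dots,e_n)$. Assume that both are closed under permutations. Then there are *tsccp-i* agents $B_e$ such that, for $n\geq1$, the set $\mathcal O(B_{e_1}\parallel\dots\parallel B_{e_n})$ consists exactly of:

1. the defined products $f_1(b^{e_1})\otimes\dots\otimes f_n(b^{e_n})\neq\bar{\mathbf 0}$ with $((e_1,f_1),\dots,(e_n,f_n))\in W$;
2. the constraint $\bar{\mathbf 0}$, if $(e_1,\dots,e_n)\in W_0$.

The constants of $B_e$ are $\mathbf 0$, $\mathbf 1$ and the values of the constraints $b^e_i$.

*Proof.* One component will be elected to send each component its expression.

*Messages.* A number $i$ is sent as $\alpha^i\beta$, and $\mathit{get}_i$ abbreviates the prefixes that receive this word. The message for $(e,f)$ starts with $\#$ and the number $e$. For each monomial it continues with the number $1$, the indices of the monomial, and the number $0$. It ends with another $0$.

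*Members.* Define the following *rccp* agents. The variables of the $b^e_i$ are passed as further parameters, which we do not display.

$$\begin{aligned}
\mathit{Mem}_e&=\#?\to\mathit{get}_e\to\exists z\,(\mathbf{tell}([z])\to\mathit{Sum}_e(z)),\\
\mathit{Sum}_e(z)&::(\mathit{get}_0\to\mathbf{tell}([z]\Rightarrow\bar{\mathbf 0}))\\
&\qquad\oplus\big(\mathit{get}_1\to\exists v\exists w\,(\mathbf{tell}([z]\Rightarrow([v]\vee[w]))\to\mathit{Prod}_e(v,w))\big),\\
\mathit{Prod}_e(v,w)&::(\mathit{get}_0\to\mathit{Sum}_e(w))\oplus\bigoplus_{i=1}^{l_e}\big(\mathit{get}_i\to\mathbf{tell}([v]\Rightarrow b^e_i)\to\mathit{Prod}_e(v,w)\big).
\end{aligned}$$

Suppose that $\mathit{Mem}_e$ receives $(e,f)$, where the monomials of $f$ denote $\mu_1,\dots,\mu_q$. For each monomial it tells constraints whose product is $[v_t]\Rightarrow\mu_t$. Its remaining constraints are satisfiable exactly when $I=\{t:v_t=1\}$ is non-empty. Projecting away the local variables gives

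$$\sum_{I\neq\emptyset}\ \bigotimes_{t\in I}\mu_t=\sum_t\mu_t=f(b^e),$$

because a product lies below each of its factors.

*The leader.* Let $L$ consist of the concatenated messages of the lists in $W$. Define $L_0$ similarly from $W_0$, using an expression with one empty monomial, which denotes $\bar{\mathbf 1}$. Put

$$\mathit{Lead}=\mathit{Gen}_L\oplus(\mathit{Gen}_{L_0}\parallel\mathbf{void}).$$

Consider a successful computation of $\mathit{Lead}\parallel\mathit{Mem}_{e_1}\parallel\dots\parallel\mathit{Mem}_{e_n}$. Messages are self-delimiting. So, by induction on the messages, the member that receives a $\#$ is the only one able to receive $\alpha$ or $\beta$ before the next $\#$. It must receive the whole message, which forces its index $e$ to match, and afterwards it receives nothing.

Every member must terminate, so messages and members are in bijection. In the $L$ branch, all tells are allowed exactly when the final product is not $\bar{\mathbf 0}$. In the $L_0$ branch they are always allowed and the result is $\bar{\mathbf 0}$. Conversely, each list in (1) or (2) can be delivered in this way. So this *rccp* agent has exactly the required results.

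*Election.* The channels do not depend on $e$, so one translation serves all members. Define

$$B_e=\mathbf{askp}_1(\bar{\mathbf 1})?\ \mathit{Next}^M([\![\mathit{Lead}\parallel\mathit{Mem}_e]\!]):\mathit{Next}^M([\![\mathit{Mem}_e]\!]).$$

In the first step exactly one component, say the $i$-th, takes its first branch. All other counters drop to $0$. From then on, the $j$-th component with $j\ne i$ behaves exactly as $[\![\mathbf{ask}(\bar{\mathbf 1})\to\mathit{Mem}_{e_j}]\!]$. The $i$-th has made the first step of $[\![\mathbf{ask}(\bar{\mathbf 1})\to(\mathit{Lead}\parallel\mathit{Mem}_{e_i})]\!]$.

In *rccp*, executing that ask first loses no result. The claim now follows from Theorem 2 and the step-by-step simulation in its proof. ∎

**Corollary 2 (Spectra of *tsccp-i*).** The spectra of $d$-tuples of *tsccp-i* agents are exactly the recursively enumerable subsets of $\mathbb N^d\setminus\{0\}$. Crisp agents without free variables suffice.

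*Proof.* Spectra are recursively enumerable by Corollary 1. Conversely, take all lists $b^e$ empty and $W_0=\emptyset$. Let $W$ contain the lists over $1,\dots,d$ whose multiplicities lie in the given set, with every expression denoting $\bar{\mathbf 1}$. ∎

### 6.2 Comparing the Two Languages

**Theorem 4 (Strict inclusion).**

1. Let $\Gamma\supseteq\{\mathbf 0,\mathbf 1\}$ be any countable set of semiring values. Then *tsccp* with constants in $\Gamma$ embeds into *tsccp-i* with constants in $\Gamma$.
2. No map from crisp *tsccp-i* to *tsccp*, over any c-semiring and finite domain, commutes with $\parallel$ and both preserves and reflects success. This remains true if a fixed coordinating agent is added in parallel to the translation.

*Proof.* (1) Enumerate $\Gamma$ as $a_1,a_2,\dots$, and fix a table for each initial segment. Let $A$ be an agent that is not a parallel composition, and let $k$ be least such that its constants are among $a_1,\dots,a_k$. Let the number $e(A)$ encode its text and the table for $a_1,\dots,a_k$.

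The list $b^{e(A)}$ consists of $\bar a_1,\dots,\bar a_k$ and, for each $\gamma\in D^{Fv(A)}$, the crisp constraint $\chi_\gamma$ that holds exactly at $\gamma$. All other lists $b^e$ are empty.

Consider the following algorithm, on input $e(A_1),\dots,e(A_n)$. It selects the table with the largest $k$, which covers all the agents. By Corollary 1 it enumerates the successful *tsccp* computations of $A_1\parallel\dots\parallel A_n$. For each of them, it computes expressions $f_i$ denoting

$$\sum_{\gamma,\lambda}\chi_\gamma\otimes\overline{a^{v_i(\gamma,\lambda)}},$$

where $v_i$ counts the constraints told by component $i$. This is the projection on $Fv(A_i)$ of what that component told. Local variables of different components are disjoint, so the product of these projections is the result of the computation.

The algorithm puts the list of pairs $(e(A_i),f_i)$ into $W$. If the final store entails $\bar{\mathbf 0}$, which is a test, it also puts the list of codes into $W_0$.

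Run this algorithm on all lists of numbers, and close its outputs under permutations. The sets $W$ and $W_0$ are then recursively enumerable. Their entries for numbers that are not genuine codes will play no role. Apply Theorem 3, put $\mathcal E(A)=B_{e(A)}$, and extend $\mathcal E$ homomorphically to parallel compositions. By construction it preserves observables.

(2) The translation of $\mathit{Even}$ would succeed in $n$ copies exactly for even $n$. This contradicts Theorem 1, applied with $d=2$ if there is a coordinator. ∎

The embedding is computable when $\Gamma$ is finite. It is also computable when the semiring generated by $\Gamma$ has computable operations and decidable equality, as with rational costs, since tables are then unnecessary.

The advantage of maximal parallelism found by de Boer et al. (2000) concerns choice. Their argument carries over, and it completes the comparison.

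**Corollary 3.** For embeddings that must also commute with $+$, the two languages are incomparable.

*Proof.* One direction is Theorem 4(2). For the other, note that in *tsccp-i* the agent $(E_1+E_2)\parallel B$ succeeds whenever $E_2\parallel B$ does. In *tsccp* this fails for $E_1=\mathbf{ask}(\bar{\mathbf 1})\to\mathit{stop}$, $E_2=\mathbf{ask}([x])\to\mathbf{success}$ and $B=\mathbf{tell}([x])$, because $E_1$ must be taken in the first step. ∎

## 7 The Complexity of Static Programs

We now separate the languages without placing any structural condition on translations.

**Definition 6 (Static programs).** A program is *static* if there is one tuple $x$ of global variables, never hidden and containing all free variables, such that every declaration has the form $p(x)::A$ and every call has the form $p(x)$. Local variables and recursive creation of threads are allowed.

A *vector addition system with states* (VASS) is a finite automaton with non-negative counters and no zero tests. We use the theorem that VASS reachability is Ackermann-complete, under primitive recursive reductions. The upper bound is due to Leroux and Schmitz (2019), and the lower bound to Czerwiński and Orlikowski (2021) and Leroux (2021). One may assume unit updates and zero initial and final counters.

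**Theorem 5 (Complexity).** Fix a non-trivial c-semiring, a finite domain with at least two values, and a finite set of constants containing $\mathbf 0$ and $\mathbf 1$. Let constraints be given by listing their values. For static programs:

1. success in *tsccp* is decidable in elementary time;
2. success in *tsccp-i* is Ackermann-complete, and is already hard for crisp programs without global variables.

*Proof.* A *cell* is one activation of a procedure body or of the initial agent. A call creates a new cell. Finished cells are retained, since their constraints stay in the store. Cells share only global variables, so we may take them as components.

The *state* of a cell records its remaining threads and the tells it has executed. Each occurrence of a tell or of a hiding is executed at most once in a cell. Hence there are at most exponentially many states, up to renaming, and a state determines its profile. The table is fixed, so $\rho$ and $N$ are at most doubly exponential.

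*(1) Maximal parallelism.* We build a finite graph. A node is a pair $(C,Q)$, where $C$ is a multiset of at most $N$ states and $Q$ is a set of states, each covered by $C$.

Lemmas 2 and 3 determine the possible moves of each member of $C$ and of each state in $Q$. A move *yields* the next state of the cell and the states of the cells it creates. A cell that cannot move yields its own state.

There is an edge from $(C,Q)$ to $(C',Q')$ if one can choose one move for each member of $C$, and one for each state in $Q$, such that:

- $C'$ is a submultiset of the states yielded by $C$;
- all other yielded states belong to $Q'$.

The initial node has the initial cell in $C$, and $Q=\emptyset$. A node is final if all its states are finished.

A path to a final node gives a successful computation. Maintain the invariant that the cells consist of $C$ and further cells with states in $Q$. Let each further cell make the move chosen for its state. These moves are legal by Lemmas 2(2) and 3(1). Edges on which no cell moves are omitted.

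Conversely, fix a successful computation. For each cell $w$ that is eventually marked, define its *carrier* at time $t$ to be $w$ if it already exists, and its youngest existing ancestor otherwise. Let $C_t$ list the states of the distinct carriers, and let $Q_t$ be the set of states of all other cells.

There are at most $N$ carriers, and they include the cells marked so far. So $(C_t,Q_t)$ is a node. A carrier at time $t+1$ either was a carrier at time $t$ or has just been created by one. Choose the actual move of each carrier, and for each state in $Q_t$ the actual move of one non-carrier in that state. This gives an edge to $(C_{t+1},Q_{t+1})$.

Success is thus reachability in a graph of elementary size.

*(2) Interleaving, upper bound.* Let $t_{\max}$ be the largest time-out in the program. A time-out with positive counter was released within the last $t_{\max}$ steps, and each step releases threads in only one cell. So at most $t_{\max}+1$ cells contain running time-outs.

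Build a VASS whose control records the states of these cells and of the marked cells. For each cell state, a counter holds the number of other cells in that state.

A transition takes the executing cell from the control, or obtains it by decrementing a counter. Its tests are decided from its own state and the marked cells, by Lemmas 2 and 3. The transition updates that cell and the running time-outs, and applies the marking rule to that cell and to any newly created one. All other unmarked cells remain covered, since marked profiles only decrease. Unmarked cells without running time-outs are then returned to the counters.

When all cells in the control are finished, the VASS may enter a final state, in which it can decrement the counters of finished states. The program succeeds iff this state is reachable with all counters zero. The construction is elementary.

*(2) Interleaving, lower bound.* Given a VASS, take one *rccp* channel per counter and one parameterless procedure $p_q$ per state. The body of $p_q$ is a $\oplus$-choice with the following branches:

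- $(j?\to\mathbf{success})\parallel p_{q'}$, for each transition from $q$ to $q'$ that increments $j$;
- $j!\to p_{q'}$, for each transition from $q$ to $q'$ that decrements $j$;
- $\mathbf{success}$, if $q$ is the target state.

If there is no branch, the body is $p_q$. The number of waiting receivers on $j$ represents counter $j$. So the procedure of the initial state succeeds iff the target is reachable with zero counters. Its translation under Theorem 2 is crisp, static and of polynomial size, and it has no global variable. ∎

**Corollary 4.** With a fixed finite set of constants on each side, no primitive recursive map from static *tsccp-i* to static *tsccp* both preserves and reflects success.

## 8 Related Work

The closest earlier result is the separation of timed from untimed *ccp* by de Boer et al. (2000), which uses the modular embeddings of de Boer and Palamidessi (1994). It supplies the argument for one half of Corollary 3. The requirement that a translation commute with parallel composition is also central to Palamidessi (2003).

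The treatment of time in *tsccp-i* comes from the timed Linda of de Boer et al. (2004). Linden et al. (2004) compare other timed Linda languages by embeddings. Nielsen et al. (2002) show that, in temporal *ccp*, parameters and scoping determine whether equivalence is decidable, even on finite domains. Our static fragment is analogous to their decidable case. These works do not compare *tsccp* with *tsccp-i*.

Duplicating a process is the familiar copycat argument for shared-memory systems (Esparza et al. 2016; Bouyer et al. 2016). It does not apply directly here, because a copy adds cost to the store and can change the outcome of a test. Section 3 finds a component that can safely be copied. The use of well-quasi-orders to obtain finite models of integral ordered algebras appears in Blok and van Alten (2002). Lemma 1 is in that spirit and rests on Maclagan (2001).

Schedulers are a known source of covert timing channels (Son and Alves-Foss 2006). Jobs made of two parts separated by an exact delay are the coupled tasks of Shapiro (1980). Section 5 uses such shapes to obtain exact synchronization under a nondeterministic scheduler. The counters of Lemma 6 follow the usual CCS construction (Milner 1989).

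Clemente et al. (2013) obtain Petri-net hardness by combining a global clock with FIFO channels. For timed processes without communication, Clemente et al. (2019) prove that reachability, with unary target multiplicities, is EXPTIME-complete. In their model time passes independently of actions. Our lower bound needs no shared variable or channel between procedure activations, and relies on their competition for one processor.

## 9 Conclusion and Future Work

On finite domains, maximal parallelism limits populations to properties with a cut-off, whatever the semiring. Interleaving with time-outs gives them synchronous communication and every recursively enumerable spectrum. This power comes from tying the passage of time to execution: allowing idle steps restores the cut-off.

Several questions remain. The embedding of Theorem 4 uses an interpreter and does not preserve running times, so it is natural to ask for an efficient one. We have not determined whether one embedding can cover an uncountable set of constants. The proof of Theorem 1 uses the finiteness of the domain, and infinite domains need a separate analysis. Finally, the exact complexity of static *tsccp* is open.
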